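# On Saving Outliers without a Separation Assumption: Tight Approximation Factors for Numerical Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Outlier saving, introduced by Song, Gao, Huang and Wang, changes an outlying tuple as little as possible until it has $\eta$ neighbors within distance $\varepsilon$. Their guarantee for numerical data needs the outlier to be well separated from all inliers, and diverges as the separation vanishes. In this paper, we determine what can be guaranteed without separation. We consider real-valued attributes, all adjustable, under an $L^p$ norm with fixed $1<p<\infty$. The inliers are assumed to meet the distance constraints among themselves. Let $s=\max\{2,p/(p-1)\}$.

We prove the following. (1) The $3\eta$ nearest inliers suffice for an $O(\eta^{s-1})$-approximation, in any dimension. (2) Among all algorithms that read only the $K$ nearest inliers, the best factor is infinite for $K\le 2\eta-2$, and is $\Theta(\eta^{s}/\min\{j,\eta\})$ for $K=2\eta-2+j$ with $j\ge1$. This holds unconditionally. (3) For rational $p$, no algorithm with running time $f(\eta)\cdot\mathrm{poly}$ has a computable factor $o(\eta^{s-1})$, even if it reads all the data, unless $\mathrm{FPT}=\mathrm{W}[1]$. Under that assumption, the optimal fixed-parameter factor for Euclidean distance is thus $\Theta(\eta)$. The upper bounds come from a plank inequality in $L^p$ that allows exceptions.

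## 1 INTRODUCTION

A tuple with erroneous values often has too few neighbors to join a cluster. Song et al. [16] propose to repair such a tuple rather than discard it. Their problem, DISC, asks for the cheapest adjustment that gives the outlier $\eta$ neighbors within distance $\varepsilon$.

They bound the optimal cost from below by $d_\eta-\varepsilon$ and from above by $d_1$, where $d_i$ is the distance from the outlier to its $i$-th nearest inlier. If $d_1\ge c\varepsilon$ with $c>1$, this gives the approximation factor $c/(c-1)$ [16, Proposition 6]. Their other guarantee, $\varepsilon+1$, requires integer distances.

### 1.1 Outliers Close to the Inliers

Numerical outliers need not be separated. A small error may leave a tuple just short of its neighbors, and then the two bounds are arbitrarily far apart.

**Example 1.** *Let $\varepsilon=1$ and $\eta=2$, with the outlier at the origin of the Euclidean plane. The inliers are $t_1=(1.01,0)$, $t_2=(-1.01,0)$, $t_3=(0,1.02)$, and their respective neighbors $(2.01,0)$, $(-2.01,0)$, $(0,2.02)$. The two bounds are $0.01$ and $1.01$, and the algorithm of [16] pays $1.01$. However, $(0.011,0.021)$ is a neighbor of both $t_1$ and $t_3$, and costs less than $0.024$.*

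*If $t_3$ and its neighbor are removed, the optimal cost becomes $1.01$. The two nearest inliers therefore say little about the optimum.*

### 1.2 Nearest Tuples versus All Tuples

In Example 1, $t_1$ and $t_2$ pull in opposite directions, and a third tuple breaks the tie. In general, $2\eta-2$ tuples can be balanced in this way, whereas $2\eta-1$ cannot. We quantify the imbalance, and obtain factors that depend only on $\eta$ and the norm. This is a natural parameter, since it is at most 35 in the DISC experiments of [16], on up to 200,000 tuples.

We then ask whether the remaining tuples help. Table 1 gives the answers.

**Table 1: Optimal factors for real attributes in arbitrary dimension, with fixed $1<p<\infty$ and $s=\max\{2,p/(p-1)\}$. The last two rows assume rational $p$ and the precision convention of Section 2.2.**

| Algorithms | $L^2$ | $L^p$ | Assumption |
|---|---|---|---|
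| read at most $2\eta-2$ nearest tuples | $\infty$ | $\infty$ | none |
| read $2\eta-1$ nearest | $1/(1-\cos\frac{\pi}{4\eta-2})$ | $\Theta(\eta^s)$ | none |
| read $2\eta-2+j$ nearest, $1\le j\le\eta$ | $\Theta(\eta^2/j)$ | $\Theta(\eta^s/j)$ | none |
| read $K$ nearest, any $K\ge3\eta$ | $\Theta(\eta)$ | $\Theta(\eta^{s-1})$ | none |
| time $f(\eta)\cdot\mathrm{poly}$ | $\Theta(\eta)$ | $\Theta(\eta^{s-1})$ | $\mathrm{FPT}\ne\mathrm{W}[1]$ |
| polynomial time | $2^\eta$ is impossible | $2^\eta$ is impossible | $\mathrm P\ne\mathrm{NP}$ |

### 1.3 Contribution

All results concern real attributes that may all be adjusted, and inliers that meet the distance constraints among themselves.

We show that, for rational $p$, a computable factor $o(\eta^{s-1})$ in fixed-parameter time would imply $\mathrm{FPT}=\mathrm W[1]$ (Theorem 4).

We bound the optimal cost from above by a multiple of $d_K-\varepsilon$, for every $K\ge2\eta-1$. This leads to an algorithm that matches the hardness result (Theorem 9). The main tool is Lemma 6, a plank inequality proved by a Cauchy perturbation.

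We construct instances on which no algorithm reading only $K$ nearest tuples does better, up to a constant depending on $p$, for all $K$ and $\eta\ge2$ (Theorem 12).

## 2 PROBLEM STATEMENT

Section 2.1 collects two facts on the distance. Section 2.2 defines the problem, and Section 2.3 proves the hardness results that the algorithm of Section 3 will match.

### 2.1 Preliminaries on the Distance

Tuples are points of $\mathbb R^m$, and $\Delta(t,t')=\|t-t'\|$ is the $L^p$ distance. Throughout,
$$q=\min\{p,2\},\qquad s=\frac q{q-1},\qquad D=\max\{1,p-1\}.$$
Hidden constants depend only on $p$. We use the standard smoothness inequality (see [5])
$$\tfrac12\left(\|x+y\|^q+\|x-y\|^q\right)\le\|x\|^q+D\|y\|^q. \tag{1}$$
By induction, unit vectors $u_1,\dots,u_j$ and independent uniform signs $\chi_i$ satisfy
$$\mathbb E\,\Big\|\sum_i\chi_iu_i\Big\|\le(Dj)^{1/q}. \tag{2}$$
The *norming functional* of a unit vector $u$ is the linear functional $f$ of norm 1 with $f(u)=1$.

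**Lemma 1.** *Let $u,x$ be unit vectors, and let the norming functional of $u$ satisfy $f(x)\ge\theta>0$. If $0\le\sigma\le(\theta/4D)^{s-1}$, then $\|u-\sigma x\|\le1-\sigma\theta/4$.*

Proof. We have $\|u+\sigma x\|^q\ge1+\sigma\theta$ and $2D\sigma^q\le\sigma\theta/2$. Formula 1 gives $\|u-\sigma x\|^q\le1-\sigma\theta/2$. Take $q$-th roots, using $q\le2$. □

For $h\ge2$, we call the following families of unit vectors *$h$-spread*. If $p\le2$, they are distinct standard basis vectors. If $p>2$, they are vectors in $M^{-1/p}\{\pm1\}^M$, for some $M$, such that the product of the signs of any two has average at most $1/h$ over the $M$ coordinates.

**Lemma 2.** *A ball containing $h$ members of an $h$-spread family has radius at least $1-(4/h)^{s-1}$.*

Proof. Let the ball have center $x$ and radius $1-\gamma$, with $\gamma>0$.

Suppose $p\le2$. Each of the $h$ relevant coordinates of $x$ is at least $\gamma$. The smallest of them, $z$, satisfies
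$$1\ge|1-z|^p+(h-1)z^p\ge1-pz+(h-1)z^p.$$
Hence $\gamma\le z\le(4/h)^{s-1}$.

Suppose $p>2$. Rescale the vectors to signs, and take norms under the uniform probability measure on the coordinates. Then the $L^p$ norm dominates the $L^2$ norm. The mean $\bar b$ of the $h$ vectors has $\|\bar b\|_2^2\le2/h$. Their mean squared $L^2$ distance to any point is at least $1-\|\bar b\|_2^2$. Thus $\gamma\le2/h$. □

### 2.2 Value Adjustment and Its Approximation

Let $r$ be a collection of $n$ tuples, possibly with equal values, and let $\eta\ge2$. A point is *feasible* if at least $\eta$ tuples of $r$ lie within distance $\varepsilon$ of it. As in [16, Lemma 4], every tuple of $r$ is assumed to be feasible. A tuple counts as its own neighbor.

**Definition 1 (DISC [16]).** *Given $r,\varepsilon,\eta$ and an infeasible tuple $t_o$, find a feasible point $x\in\mathbb R^m$ of minimum cost $\Delta(t_o,x)$. We denote this minimum by* OPT.

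We translate so that $t_o=0$. We write $t_1,t_2,\dots$ for the tuples in order of their norms $d_1\le d_2\le\cdots$.

**Definition 2 (Local Algorithm).** *An algorithm is $K$-local if it always returns a feasible point, and its output depends only on $t_o,\varepsilon,\eta$ and $t_1,\dots,t_K$. Its running time is not restricted.*

Optimal points may be irrational. Statements on running time therefore take $p$ and the input to be rational, and include a precision $b$ given in unary. A *weak $\rho$-approximation* returns a point of cost at most $\rho\,\mathrm{OPT}+2^{-b}\varepsilon$ with $\eta$ tuples within distance $(1+2^{-b})\varepsilon$. Our hardness results hold for weak approximations, and hence for ordinary ones. For $p=2$, our algorithm needs no such tolerance.

To make a tuple $t\ne0$ feasible in a construction, we add its *companions*, which are $\eta$ copies of $t+\varepsilon t/\|t\|$. The companions are feasible themselves and have norm $\|t\|+\varepsilon$.

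### 2.3 Hardness Analysis

Both reductions below first build an instance with real entries and a *slack* $\zeta>0$, where $\varepsilon+\zeta<1$. Slack means that the origin is infeasible, and our claim about negative instances holds, even at radius $\varepsilon+\zeta$.

Such an instance can be made rational. Move each tuple by at most $\zeta/10$, choose a rational threshold in $[\varepsilon+\zeta/5,\varepsilon+\zeta/2]$, and take $2^{-b}\le\zeta/10$. The moved tuples and all previously feasible points are feasible. Every neighbor of a weak solution comes from an original tuple within distance $\varepsilon+\zeta$.

We first show why the running time must be allowed to grow quickly with $\eta$.

**Proposition 3.** *Fix a rational $p\in(1,\infty)$ and $\gamma\in(0,\frac12]$. Unless $\mathrm P=\mathrm{NP}$, DISC has no polynomial-time weak $2^\eta$-approximation, even if the output needs only $(\frac12+\gamma)\eta$ neighbors.*

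Proof. Choose $\gamma'>0$ with $(\frac12+\gamma)(1-\gamma')>\frac12+\gamma'$. Guruswami and Raghavendra [9] show that, given $M$ points $z_i$ of a cube $\{\pm1\}^{m-1}$ with labels $l_i=\pm1$, it is NP-hard to distinguish two cases. In the positive case, some halfspace classifies at least $(1-\gamma')M$ of them correctly. In the negative case, none classifies more than $(\frac12+\gamma')M$ correctly.

Let $a_i=l_i(z_i,1)$, $u_i=a_i/\|a_i\|$ and $\eta=\lceil(1-\gamma')M\rceil$. The norming functional of $u_i$ is $f_i(x)=m^{1/p-1}\langle a_i,x\rangle$. Put
$$\theta=\frac1{m^2\,m!},\qquad\sigma=\min\{(\theta/4D)^{s-1},2^{-\eta-3}\},\qquad\varepsilon=1-\frac{\sigma\theta}4,\qquad\zeta=\frac{\sigma\theta}8.$$
Let $r$ consist of the $u_i$ and their companions. Note that $\log(1/\zeta)$ is polynomial in the input size.

In the positive case, $\eta$ of the inequalities $\langle a_i,w\rangle\ge1$ have a common solution. By Cramer's rule, there is one with entries of absolute value at most $m!$. After normalizing $w$, we have $f_i(w)\ge\theta$ for these indices. Lemma 1 gives $\mathrm{OPT}\le\sigma$, so the output costs at most $1/4$.

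In the negative case, let $\|x\|\le1/2$. No companion is within $\varepsilon+\zeta$ of $x$. If $u_i$ is within this distance, then $\langle a_i,x\rangle>0$, which holds for fewer than $(\frac12+\gamma)\eta$ indices. So the output costs more than $1/2$. □

**Theorem 4.** *Fix a rational $p\in(1,\infty)$ and a computable function $\rho\ge1$ with $\rho(\eta)=o(\eta^{s-1})$. Unless $\mathrm{FPT}=\mathrm W[1]$, DISC has no weak $\rho(\eta)$-approximation running in time $f(\eta)\,|I|^{O(1)}$ on inputs $I$, for any computable $f$.*

Intuitively, two opposite groups of tuples confine the outlier to a small region. Inside the region it can gain $k$ more neighbors only if they form a clique. Leaving the region loses a whole group, and the other tuples are too spread out to replace it.

Proof. We reduce from $k$-Clique, on a graph with $N\ge k\ge2$ vertices. For an integer $\Lambda\ge1$ and a list $S$ of $k$ vectors, let
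$$\Psi(S)=\min_x\Big(\Lambda\|x\|^p+\sum_{t\in S}\|x-t\|^p\Big).$$
The objective is strictly convex, and can be minimized separately in each coordinate.

*(1) Parameters.* We start with a model list $B$ of $k$ unit vectors. For $p\le2$, these are the standard basis vectors of $\mathbb R^k$. For $p>2$, the coordinates are indexed by $\chi\in\{\pm1\}^k$, and the $i$-th vector has entries $2^{-k/p}\chi_i$.

Let $y$ be the minimizer for $B$. By uniqueness and symmetry, it has the same distance from all $k$ vectors. Write this distance as $1-3\delta$. The gradient of the objective at 0 is nonzero, so $\Psi(B)<k$ and $\delta>0$. Also $\Lambda\|y\|^p<k$, so $\delta\to0$ as $\Lambda\to\infty$.

Let $y_1,\delta_1$ be the values for $\Lambda=1$. Once $\delta\le\delta_1$, convexity places $(\delta/\delta_1)y_1$ within $1-3\delta$ of all of $B$. The minimality of $y$ then gives
$$\|y\|\le(\|y_1\|/\delta_1)\,\delta.$$

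Choose an integer $h\ge2$ with $(4/h)^{s-1}\le\delta$ and $h=O(\delta^{-1/(s-1)})$, and put $\eta=2h+k$. For fixed $k$ and $\Lambda\to\infty$, we have $\eta\to\infty$ and $\delta=O(\eta^{1-s})$. Hence we can compute, from $k$ alone, a value of $\Lambda$ with
$$\rho(\eta)\,(\|y\|+5\delta)<1/8. \tag{3}$$

*(2) Graph coordinates.* Let $\xi=\delta/N$. Each vertex $v$ gets a vector $g_v$, with one coordinate per pair of vertices. In the coordinate of the pair $u<v$, the entry of $g_u$ is $\xi$. The entry of $g_v$ is $\xi$ if $uv$ is an edge, and $-\xi$ otherwise. All other entries are 0. Thus $\|g_v\|\le\delta$.

For a $k$-set $S$ of vertices, consider the contribution of each pair to $\Psi((g_v)_{v\in S})$. If the pair is not contained in $S$, its contribution does not depend on whether it is an edge. A non-edge inside $S$ contributes $2\xi^p$. An edge inside $S$ contributes
$$\xi^p\min_z\big((\Lambda+k-2)|z|^p+2|1-z|^p\big)=2\xi^p-\Gamma,$$
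where $\Gamma>0$, and $\Gamma/\xi^p$ depends only on $k$.

If $S$ is a clique, the minimizer $y'$ has the same distance $\mu$ from every $g_v$ with $v\in S$. Both $\mu$ and $\nu=\|y'\|$ can be computed from $N$ and $k$, without knowing the graph. Comparison with $x=0$ gives $\mu\le\delta$, and hence $\nu\le2\delta$. If $S$ is not a clique, then
$$\Psi((g_v)_{v\in S})\ge\Lambda\nu^p+k\mu^p+\Gamma. \tag{4}$$
Put $\omega=\Gamma/(4(\Lambda+k))$, so that $2\omega<\delta^p$.

*(3) Spread coordinates.* Each vertex also gets a unit vector $b_v$. For $p\le2$, use distinct standard basis vectors.

For $p>2$, let $\tau=\min\{\omega,1/h\}$. The small-bias construction of [2] gives $N$ sign sequences of length $M=O((N2^k/\tau)^2)$, in time polynomial in that bound, such that the product of any nonempty subfamily has average at most $2^{-k}\tau$ in absolute value. Scale them by $M^{-1/p}$. By Fourier inversion, any $k$ of the sequences show each sign pattern on a fraction $2^{-k}(1\pm\tau)$ of the coordinates.

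In both cases the family is $h$-spread, and every $k$-set $S$ satisfies
$$\Psi((b_v)_{v\in S})\ge\Psi(B)-k\omega. \tag{5}$$
Copying the entries of $y$, pattern by pattern, gives a point $y_S$ with
$$\|y_S\|^p\le\|y\|^p+\omega,\qquad\|y_S-b_v\|^p\le(1-3\delta)^p+\omega\quad(v\in S). \tag{6}$$

*(4) The instance.* Define positive numbers by
$$\sigma^p=\|y\|^p+\nu^p,\qquad\varepsilon_0^p=(1-3\delta)^p+\mu^p,\qquad\alpha^p=\varepsilon_0^p-\sigma^p,$$
$$\varepsilon^p=\varepsilon_0^p+\omega,\qquad(\varepsilon+\zeta)^p=\varepsilon_0^p+2\omega.$$
Then $\sigma\le\|y\|+2\delta$ and $1-3\delta\le\varepsilon_0\le1-2\delta$. It follows that $\varepsilon+\zeta<1-\delta$ and $\omega/p\le\zeta<\delta$. By Formula 3, $\alpha\ge\varepsilon_0-\sigma>7/8$.

We add one more coordinate, written first. The collection $r$ consists of:

- a *vertex tuple* $(0,b_v,g_v)$ for each vertex $v$;
- $h$ copies of each of the two *anchors* $(\pm\alpha,0,0)$;
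- the companions of all these tuples.

Only the $2h<\eta$ anchor copies are within $\varepsilon+\zeta$ of the origin, so the origin is an outlier.

*(5) A clique gives a cheap adjustment.* If $S$ is a clique, let $x=(0,y_S,y')$. By Formula 6, $\|x\|^p\le\sigma^p+\omega$, and $x$ is within $\varepsilon$ of the $k$ vertex tuples of $S$. It is within $\varepsilon$ of both anchors, since $\alpha^p+\sigma^p+\omega=\varepsilon^p$. Thus $\mathrm{OPT}\le\|y\|+3\delta$. By Formula 3, the output costs at most $1/4$.

*(6) A cheap adjustment gives a clique.* Suppose $\|x\|\le1/2$ and $\eta$ tuples are within $\varepsilon+\zeta$ of $x$. None of them is a companion, since companions have norm above $\varepsilon+7/8$. By Lemma 2, fewer than $h$ are vertex tuples. They therefore include both anchors and the vertex tuples of a $k$-set $S$.

Let $x'$ be $x$ without its first coordinate. Averaging the two anchor constraints gives $\alpha^p+\|x'\|^p\le\varepsilon_0^p+2\omega$, that is, $\|x'\|^p\le\sigma^p+2\omega$. Hence
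$$\Psi(((b_v,g_v))_{v\in S})\le\Lambda\sigma^p+k\varepsilon_0^p+2(\Lambda+k)\omega.$$
If $S$ were not a clique, Formulas 4 and 5 would make the left side at least $\Lambda\sigma^p+k\varepsilon_0^p+\Gamma-k\omega$. This contradicts $\Gamma=4(\Lambda+k)\omega$.

The cost of the output thus decides whether a $k$-clique exists. The parameter $\eta$ depends only on $k$. The dimension, the number of tuples and $1/\zeta$ are each bounded by a computable function of $k$ times $N^{O(1)}$. So the reduction runs in fixed-parameter time. □

## 3 LOCAL ALGORITHM

We now attain the factor $O(\eta^{s-1})$. Sections 3.1 and 3.2 derive two bounds in terms of the same quantity, $d_K-\varepsilon$. Sections 3.3 and 3.4 combine them. We assume $n\ge K\ge\eta$. If $n<K$, the algorithm examines all tuples and is exact.

### 3.1 Lower Bound

The argument of [16, Lemma 2] applies to any rank.

**Lemma 5.** *If an optimal adjustment has fewer than $\eta$ neighbors among $t_1,\dots,t_K$, then $\mathrm{OPT}\ge d_K-\varepsilon$.*

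Proof. The adjustment is within $\varepsilon$ of a tuple of norm at least $d_K$. □

### 3.2 Upper Bound

We look for a direction in which $\eta$ of the $K$ nearest tuples all come closer. The following quantity measures how much closer.

**Definition 3 (Shrinkage).** *Let $\phi_p(K,\eta)$ be the largest $\phi$ such that, among any $K$ unit vectors in an $L^p$ space of any finite dimension, some $\eta$ lie in a ball of radius $1-\phi$. Repeated vectors are allowed.*

The same conclusion holds for vectors of norm at most 1. To see this, add a coordinate that brings each norm to 1, and afterwards delete it from the center.

The next lemma finds a direction on which few of the given functionals are small. Geometrically, it limits how many times thin central planks can cover the unit ball.

**Lemma 6.** *Let $f_1,\dots,f_K$ be functionals of norm 1 on $(\mathbb R^m,\|\cdot\|_p)$, where $1<p<\infty$. There is a unit vector $x$ such that, for every $1\le j\le K$, the $j$-th smallest of the numbers $|f_i(x)|$ is at least $c_p\,j^{1/s}/K$. Here $c_p>0$ depends only on $p$.*

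Proof. As in the Euclidean arguments of [14, 18], let $x$ maximize $\prod_i|f_i(x)|$ on the unit sphere. The maximum is positive. By homogeneity, every $z\ne0$ satisfies
$$\sum_{i=1}^K\log\frac{|f_i(z)|}{|f_i(x)|}\le K\log\|z\|. \tag{7}$$

Fix a vector $v$, and take $z=x+\xi v$, where $\xi$ has the Cauchy density $1/(\pi(1+\xi^2))$. The Poisson formula for the upper half-plane gives $\mathbb E\log|1+a\xi|=\frac12\log(1+a^2)$ for real $a$. This evaluates the expectation of the left side of Formula 7.

For the right side, use the symmetry of $\xi$, the concavity of the logarithm, and Formula 1:
$$\mathbb E\log\|x+\xi v\|\le\frac1q\,\mathbb E\log(1+D\|v\|^q|\xi|^q)\le\frac2{q\pi}\int_0^\infty\frac{\log(1+D\|v\|^qt^q)}{t^2}\,dt=C_p\|v\|.$$
The integral converges because $q>1$, and the last equality follows by rescaling $t$. Thus, for every $v$,
$$\frac12\sum_{i=1}^K\log\left(1+\frac{f_i(v)^2}{f_i(x)^2}\right)\le C_pK\|v\|. \tag{8}$$

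Let $J$ index the $j$ smallest values $|f_i(x)|$, and let $\theta$ be the largest of these. Choose unit vectors $u_i$ with $f_i(u_i)=1$, and put $v=\theta\sum_{i\in J}\chi_iu_i$ with independent uniform signs.

For $i\in J$, whatever the other signs are, at least one choice of $\chi_i$ gives $|f_i(v)|\ge\theta\ge|f_i(x)|$. All terms on the left of Formula 8 are nonnegative. Taking expectations and using Formula 2, we get
$$\frac{j\log2}4\le C_pK\theta\,(Dj)^{1/q}.$$
Since $1-1/q=1/s$, the claim follows. □

**Proposition 7.** *If $K=2\eta-2+j$ with $j\ge1$, then $\phi_p(K,\eta)=\Omega(\min\{j,\eta\}/\eta^s)$.*

Proof. Discarding vectors if necessary, assume $j\le\eta$, so that $K\le3\eta$. Apply Lemma 6 to the norming functionals of the $K$ vectors, and let $\theta=c_pj^{1/s}/K$.

At least $K-j+1=2\eta-1$ indices have $|f_i(x)|\ge\theta$. After possibly replacing $x$ by $-x$, at least $\eta$ have $f_i(x)\ge\theta$. Let $\sigma=(\theta/4D)^{s-1}$. By Lemma 1, the corresponding vectors lie within $1-\sigma\theta/4$ of $\sigma x$. Finally, $\sigma\theta=\Omega(\theta^s)=\Omega(j/\eta^s)$. □

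**Proposition 8.** *Let $\phi=\phi_p(K,\eta)>0$. Either $t_1$, or some point with $\eta$ neighbors among $t_1,\dots,t_K$, has cost at most $2(d_K-\varepsilon)/\phi$. For $p=2$, the factor 2 can be omitted.*

Proof. Write $d=d_K$. Since the origin is infeasible, $d>\varepsilon$. If $d-\varepsilon>\phi d$, then $\|t_1\|\le d<(d-\varepsilon)/\phi$.

Otherwise, let $\lambda=(d-\varepsilon)/(\phi d)\le1$. By Definition 3, some point $y$ is within $(1-\phi)d$ of $\eta$ of the $K$ nearest tuples. Each of these tuples $t$ satisfies
$$\|t-\lambda y\|\le(1-\lambda)d+\lambda(1-\phi)d=\varepsilon.$$
As $\|y\|\le2d$, the point $\lambda y$ has the stated cost. For $p=2$, first project $y$ onto the ball of radius $d$ about the origin. This increases no distance to $t_1,\dots,t_K$. □

**Example 2** (Example 1 continued). *Section 4.3 shows that $\phi_2(3,2)=1-\cos(\pi/6)$. Since $d_3-\varepsilon=0.02$, Proposition 8 gives $\mathrm{OPT}<0.15$, whatever the directions of the three nearest tuples. The earlier upper bound was $1.01$.*

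### 3.3 Approximation with Bounds

Algorithm 1 compares the nearest inlier with all adjustments supported by the $K$ nearest inliers.

**Algorithm 1:** Local$(r,t_o,K)$

1. Select the $K$ tuples $t_1,\dots,t_K$ nearest to $t_o$, and set $x^*:=t_1$.
2. For each set $S$ of $\eta$ selected tuples:
   - minimize $\Delta(t_o,x)$ subject to $\Delta(x,t)\le\varepsilon$ for all $t\in S$;
   - if the program is feasible and its solution is cheaper than $x^*$, replace $x^*$ by it.
3. Return $x^*$.

For $K=3\eta$, this takes one scan of the data and $\binom{3\eta}{\eta}\le6.75^\eta$ convex programs. The size of each program is independent of $n$.

*3.3.1 Weak Solutions.* Let $H=2^b(d_1+\varepsilon)/\varepsilon$, rounded up. The ellipsoid method [8] minimizes the convex function
$$\|x\|+H\max\{0,\max_{t\in S}\|x-t\|-\varepsilon\}$$
to any additive accuracy, in time polynomial in the number of bits. Count $t_1$ as a candidate of value $d_1$, and select the best candidate to within $2^{-b-1}\varepsilon$. Its value exceeds the cost of the exact Algorithm 1 by at most this amount. In particular the value is at most $d_1+\varepsilon$, so the radius is violated by at most $2^{-b}\varepsilon$.

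Line 1 needs only approximate distances. An error $\zeta$ in the comparisons weakens Lemma 5 by $\zeta$, which the additive tolerance absorbs with $O(b+\log\eta)$ bits of precision relative to $\varepsilon$.

*3.3.2 Exact Feasibility for $p=2$.* The center and squared radius of the smallest ball containing $S$ are rational, and are found by convex quadratic programming in polynomial time [11]. If the radius exceeds $\varepsilon$, skip $S$. If it equals $\varepsilon$, the center is the only solution.

Otherwise, the feasible region contains a known ball whose radius has polynomial bit length. The ellipsoid method then finds a feasible rational point of at most twice the minimum cost. This uses the lower bound $\max_{t\in S}\|t\|-\varepsilon\ge2^{-\mathrm{poly}}$ on that minimum.

### 3.4 Approximation Performance

**Theorem 9.** *Let $1<p<\infty$ and $K=2\eta-2+j$ with $j\ge1$. Algorithm 1 is $K$-local and has approximation factor at most*
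$$\frac2{\phi_p(K,\eta)}=O\!\left(\frac{\eta^s}{\min\{j,\eta\}}\right).$$
*For $p=2$, its factor is at most $1/\phi_2(K,\eta)$.*

*For rational $p$, the choice $K=3\eta$ gives a weak $O(\eta^{s-1})$-approximation in time $6.75^\eta|I|^{O(1)}$. For $p=2$, it gives an exactly feasible $O(\eta)$-approximation in that time.*

Proof. Every candidate is feasible. If an optimal adjustment has $\eta$ neighbors among $t_1,\dots,t_K$, Line 2 finds an optimum. Otherwise $\mathrm{OPT}\ge d_K-\varepsilon$ by Lemma 5, and Propositions 7 and 8 bound the cost. The running times follow from Section 3.3. □

The output never costs more than $d_1$. So the factor $c/(c-1)$ of [16] is retained whenever the outlier is separated.

## 4 WORST-CASE INSTANCES

We now show that Theorem 9 is tight for every $K$. The instances use a number of attributes that may grow with $K$.

### 4.1 From Configurations to Instances

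**Proposition 10.** *No $K$-local algorithm has a factor below $1/\phi_p(K,\eta)$. If $\phi_p(K,\eta)=0$, none has a finite factor.*

Proof. Let $\phi_p(K,\eta)<\gamma<1$ and $\varepsilon=1-\gamma$. There are unit vectors $u_1,\dots,u_K$ of which no $\eta$ lie in a ball of radius $\varepsilon$. Let $r$ consist of these vectors and their companions. Every feasible point has a companion as a neighbor, and so costs at least 1.

Form $r'$ by adding $\eta$ copies of $(1+\zeta)u_1$, where $\zeta>0$. Its optimal cost is at most $\gamma+\zeta$. Both collections meet the distance constraints and have the same $K$ nearest tuples. A $K$-local algorithm therefore pays at least 1 on $r'$ as well. Let $\zeta\to0$ and $\gamma\to\phi_p(K,\eta)$. □

### 4.2 Configurations That Barely Shrink

**Proposition 11.** *Let $1<p<\infty$. If $\eta\le K\le2\eta-2$, then $\phi_p(K,\eta)=0$. If $K=2\eta-2+j$ with $j\ge1$, then $\phi_p(K,\eta)=O(\min\{j,\eta\}/\eta^s)$.*

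Intuitively, we place symmetric polygons in $4j$ planes. A ball containing nearly half of their vertices must contain a nearly opposite pair in many planes, and one center cannot serve all these pairs well.

Proof. For $K\le2\eta-2$, take at most $\eta-1$ copies of each of two opposite unit vectors. For $j>\eta/20$, take $K$ vectors of an $\eta$-spread family and apply Lemma 2. Such a family exists for $p>2$ as well, by taking independent signs.

Now assume $1\le j\le\eta/20$. Put $g=4j$ and $\ell=\lceil K/(2g)\rceil$. Then $\ell\ge5$ and $j\ell\ge\eta/8$.

*(1) Polygons.* Consider the unit circle of the plane, in the $L^s$ norm if $p\le2$ and in the $L^p$ norm if $p>2$. Its length in its own norm is at most 8. Divide it into $2\ell$ arcs of equal length, with endpoints $w_i$, $i\in\mathbb Z_{2\ell}$. Then $w_{i+\ell}=-w_i$, and consecutive points are within $4/\ell$ of each other.

If $p\le2$, let $v_i$ be the $L^p$ unit vector with norming functional $w_i$. If $p>2$, let $v_i=w_i$. In both cases $v_{i+\ell}=-v_i$.

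We use $g$ linear isometric embeddings $T_1,\dots,T_g$ of the $L^p$ plane. For $p\le2$, they use disjoint pairs of coordinates. For $p>2$, the coordinates are the pairs $(\chi,e)\in\{\pm1\}^g\times\{1,2\}$, and
$$(T_av)[\chi,e]=2^{-g/p}\chi_a\,v[e].$$
The configuration consists of the $2g\ell\ge K$ unit vectors $T_av_i$. Suppose a ball of radius $1-\gamma<1$ contains $\eta$ of them. It suffices to prove $\gamma=O(j/\eta^s)$.

*(2) Nearly opposite pairs.* The ball contains at most one vector of each opposite pair. So the number of pairs it misses entirely is at most $g\ell-\eta\le g+j/2\le2g$. Hence at least $2j$ of the planes have at most four missed pairs each. Fix $2j$ such planes, and call them *good*.

In a good plane $a$, label the index $i$ by $+$ if the ball contains $T_av_i$, by $-$ if it contains $-T_av_i$, and by 0 otherwise. Some index has label $+$, and the index $\ell$ steps later has label $-$. Along the way, some $+$ is followed by a $-$ with at most four zeros between them. The ball therefore contains two vectors $T_av_i,T_av_{i'}$ with
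$$\|w_i+w_{i'}\|\le20/\ell, \tag{9}$$
in the norm of the circle.

*(3) The case $p\le2$.* Among the good planes, choose one in which the component $z$ of the center has the smallest norm $\sigma$. The other good planes contribute at least $(2j-1)\sigma^p\ge j\sigma^p$ to the $p$-th power of its distance from any vector in this plane. By convexity, $\|v_i-z\|^p\ge1-p\,w_i(z)$. Averaging over the pair in Formula 9 gives
$$1-\gamma\ge(1-\gamma)^p\ge1-20\sigma/\ell+j\sigma^p.$$
Thus $\sigma\le(20/(j\ell))^{s-1}$, and
$$\gamma\le20\sigma/\ell\le j\,(20/(j\ell))^s\le j\,(160/\eta)^s.$$

*(4) The case $p>2$.* Write $F(t)=|t|^{p-2}t$. The convexity of $y\mapsto y^{p/2}$, applied at $y=t^2$, gives
$$|t-z|^p\ge|t|^p-pF(t)z+\tfrac p2|t|^{p-2}z^2 \tag{10}$$
for all real $t,z$.

Fix $e\in\{1,2\}$. For each good plane $a$, let $\alpha_a=v_i[e]$ and $\beta_a=v_{i'}[e]$ be the entries of its pair. Summing over good planes, set
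$$A=\sum_a\left(|\alpha_a|^{p-2}+|\beta_a|^{p-2}\right),\qquad Q(\chi)=\sum_a\chi_a\left(F(\alpha_a)+F(\beta_a)\right).$$
By Formula 10, every real $z$ satisfies
$$\sum_a\left(|\chi_a\alpha_a-z|^p+|\chi_a\beta_a-z|^p\right)\ge\sum_a\left(|\alpha_a|^p+|\beta_a|^p\right)-\frac{p\,Q(\chi)^2}{2A}. \tag{11}$$
If $A=0$, then $Q=0$ and the last term is omitted.

The mean value theorem and Formula 9 give
$$|F(\alpha_a)+F(\beta_a)|\le\frac{20p}\ell\max\{|\alpha_a|,|\beta_a|\}^{p-2}.$$
All entries are at most 1 in absolute value, so $\mathbb E_\chi Q(\chi)^2\le(20p/\ell)^2A$.

Apply Formula 11 with $z$ equal to $2^{g/p}$ times the entry of the center at $(\chi,e)$. Average over $\chi$ and sum over $e$. The left side becomes the sum of the $p$-th powers of the distances from the center to the $4j$ chosen vectors. Hence
$$4j(1-\gamma)\ge4j-p\,(20p/\ell)^2,$$
and $\gamma\le100p^3/(j\ell^2)\le6400p^3j/\eta^2$. □

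### 4.3 The Optimal Factor

**Theorem 12.** *Let $1<p<\infty$ and $\eta\ge2$. Over real attributes in arbitrary dimension, the best approximation factor of a $K$-local algorithm is infinite for $K\le2\eta-2$. For $K=2\eta-2+j$ with $j\ge1$, it is*
$$\Theta\!\left(\frac{\eta^s}{\min\{j,\eta\}}\right).$$
*For $p=2$ and $K=2\eta-1$, it is exactly $1/(1-\cos\frac\pi{2K})$.*

Proof. A $K$-local algorithm is also $K'$-local for $K'\ge K$. So the first two claims follow from Theorem 9 and Propositions 10 and 11. For $p=2$, those results give the exact factor $1/\phi_2(K,\eta)$. It remains to evaluate it at $K=2\eta-1$.

The zone theorem of Jiang and Polyanskii [10] (see also [14]) states that, for any $K$ Euclidean unit vectors $u_i$, some unit vector $x$ has $|\langle u_i,x\rangle|\ge\theta=\sin\frac\pi{2K}$ for all $i$. After possibly negating $x$, at least $\eta$ of these inner products are positive. The corresponding vectors lie within $\sqrt{1-\theta^2}=\cos\frac\pi{2K}$ of $\theta x$.

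Conversely, take the vertices of a regular $K$-gon. Any $\eta$ of them in a ball of radius below 1 lie in an open half-circle, and so are consecutive. The two extreme ones are at distance $2\cos\frac\pi{2K}$. Thus $\phi_2(K,\eta)=1-\cos\frac\pi{2K}$. □

The restriction on $p$ is necessary. Standard basis vectors in $L^1$, and distinct sign vectors in $L^\infty$, are at mutual distance 2. Their shrinkage is 0, and the proof of Proposition 10 excludes a finite local factor for every $K$.

## 5 RELATED WORK

*Outlier Saving.* DORC [17] repairs an outlier by substituting an existing tuple. Song et al. [16] allow values to be adjusted, prove NP-hardness, and give the two guarantees recalled in the Introduction. They treat general metrics and can limit the number of adjusted attributes. Our guarantees rely on the geometry of real attributes and do not cover those variants.

*Enclosing Balls and Counterfactuals.* Shenmaier [15] proves strong NP-hardness of finding the smallest Euclidean ball that contains a given number of points. Barceló et al. [6] prove W[1]-hardness of exact counterfactual explanations for Euclidean nearest-neighbor classifiers. The idea of representing vertices by points that are closer when adjacent comes from these works. Theorem 4 adds anchors and spread coordinates, which turn an exact threshold into a gap of the optimal order. Artelt et al. [3] prove inapproximability of counterfactuals for other models, and Matthews et al. [13] generate counterfactuals for DBSCAN.

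*Planks and Polarization.* The case $j=1$ of Lemma 6 follows, in every normed space, from Ball's plank theorem [4]. Maximizing a product of linear forms is the method of Ortega-Moreno [14], as simplified by Zhao [18]. For $p=2$, Lemma 6 also follows from the strong polarization inequality $\sum_i\langle u_i,x\rangle^{-2}\le K^2$, a proof of which was announced in [12]. Our argument does not use that inequality, and covers all $1<p<\infty$. The exact Euclidean constant in Theorem 12 rests on [10].

*Multiple Packing.* For $p=2$, shrinkage is a multiple-packing, or list-decoding, radius on the sphere. Its behavior as $K\to\infty$ with $\eta$ fixed is studied in [1, 7]. Outlier saving calls for the range in which $K$ is comparable to $2\eta$, which Propositions 7 and 11 determine up to constants.

## 6 CONCLUSION

For real attributes under an $L^p$ norm with $1<p<\infty$, and inliers that meet the distance constraints, an outlier can be saved within a factor that depends only on $\eta$ and $p$. A finite factor requires the $2\eta-1$ nearest inliers, and $3\eta$ of them give $O(\eta^{s-1})$. Reading any larger number of nearest inliers, fixed independently of $n$, does not improve this order. For rational $p$, no fixed-parameter algorithm attains a computable factor of smaller order, unless $\mathrm{FPT}=\mathrm W[1]$. We leave open the exact constants beyond the Euclidean case $K=2\eta-1$, and the optimal factor when only a few attributes may be adjusted.

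## REFERENCES

[1] N. Alon, B. Bukh, and Y. Polyanskiy. List-decodable zero-rate codes. *IEEE Trans. Inf. Theory*, 65(3), 2019.

[2] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost k-wise independent random variables. *Random Struct. Algorithms*, 3(3), 1992.

[3] A. Artelt, M. Olsen, and K. Tierney. On the hardness of computing counterfactual and semifactual explanations in XAI. arXiv:2601.09455, 2026.

[4] K. Ball. The plank problem for symmetric bodies. *Invent. Math.*, 104, 1991.

[5] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

[6] P. Barceló, A. Kozachinskiy, M. Romero Orth, B. Subercaseaux, and J. Verschae. Explaining k-nearest neighbors: Abductive and counterfactual explanations. arXiv:2501.06078, 2025.

[7] N. M. Blachman and L. Few. Multiple packing of spherical caps. *Mathematika*, 10, 1963.

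[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 39(2), 2009.

[10] Z. Jiang and A. Polyanskii. Proof of László Fejes Tóth's zone conjecture. *Geom. Funct. Anal.*, 27, 2017.

[11] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20(5), 1980.

[12] Á. D. Martínez and O. Ortega-Moreno. A solution to the polarization problem. Preprint, 2026.

[13] P. Matthews, L. Krieger, T. Amico, A. Zimek, T. Seidl, and I. Assent. ExDBSCAN: Explaining DBSCAN with counterfactual reasoning. arXiv:2605.30225, 2026.

[14] O. Ortega-Moreno. An optimal plank theorem. *Proc. Amer. Math. Soc.*, 149, 2021.

[15] V. Shenmaier. Complexity and approximation of the smallest k-enclosing ball problem. *European J. Combin.*, 48, 2015.

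[16] S. Song, F. Gao, R. Huang, and Y. Wang. On saving outliers for better clustering over noisy data. In *SIGMOD*, 2021.

[17] S. Song, C. Li, and X. Zhang. Turn waste into wealth: On simultaneous clustering and cleaning over dirty data. In *KDD*, pages 1115–1124, 2015.

[18] Y. Zhao. Exploring a planet, revisited. *Amer. Math. Monthly*, 129, 2022.
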